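# A Short Proof of the Spectral Formulas for Wright's Inbreeding Coefficients

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inbreeding Coefficient, Principal Component Analysis, Analysis of Variance, Eigenvalues, Separation Condition

## Abstract

For haploid biallelic genotypes from $K$ predefined populations, François and Gain showed that Wright's $F_{ST}$, averaged over $L$ polymorphic loci, is the sum of the first $K-1$ eigenvalues of a scaled between-population matrix, divided by $L$. They also showed that the eigenvalues of principal component analysis (PCA) approximate this value with error $O(K/L)$. The approximation assumed a fixed ratio of loci to samples, a random matrix hypothesis on the residuals, and a separation condition. We derive both results from one classical identity: total covariance is between-population covariance plus within-population covariance. The trace of the identity gives the exact formula, and a dimension count gives the approximation. The proof is self-contained and needs no perturbation analysis. It gives an explicit one-sided error bound, from which the rate $O(K/L)$ follows under the first two assumptions alone.

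## Author's summary

Geneticists describe population structure both with $F_{ST}$ and with PCA. This note explains the link between them in a few lines of linear algebra. For a sample divided into $K$ populations, the proportion of variance on the first $K-1$ axes of scaled PCA is never below the average $F_{ST}$ of the polymorphic loci. The excess is at most $K-1$ times the proportion carried by the largest within-population axis.

## Introduction

The coefficient $F_{ST}$ compares genetic diversity within populations with diversity in the pooled sample [1, 2]. Its interpretation as a ratio of variances goes back to Wahlund and Wright, and was developed by Cockerham [1, 3, 4]. Connections between population structure and PCA eigenvalues were later obtained from random matrix theory (RMT) [5, 6] and from coalescence times [7]. Laloë and Gautier split the PCA of SNP haplotypes into between-group and within-group analyses, and related the former to $F_{ST}$ [8].

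François and Gain [9] gave the formulation for $K$ populations considered here. Their argument, as outlined in their Methods, has three parts. They evaluate the Hilbert–Schmidt norm of the between-population matrix from differences of allele frequencies. They use a Pythagorean equation to pass to the within-population matrix. They then use stronger orthogonality relations, a separation condition and an RMT hypothesis to approximate the PCA eigenvalues. Our comparison refers to this outline, as their Supplementary Information was not available to us. The shortest other route to their exact formula that we know evaluates the same norm by Wahlund's variance formula [3], and says nothing about the PCA eigenvalues.

In this note, the three parts are replaced by a single matrix equation, $\mathbf T=\mathbf B+\mathbf W$, between covariance matrices indexed by loci. The diagonal of this equation is Nei's definition $H_T=D_{ST}+H_S$, so the between-population norm never has to be expanded. Because $\mathbf W$ is positive semidefinite, the same equation bounds every PCA eigenvalue from both sides, with no separation condition.

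The ingredients are classical. The equation is that of multivariate analysis of variance [10], and it underlies Ref. [8]. The eigenvalue comparison is Weyl's, with its usual proof [11, 12], which we include. The lower bound for the sum of the leading eigenvalues is familiar from $K$-means clustering [13]. Our contribution is the observation that these ingredients suffice. For the exact formula, whose earlier proofs were already short, this removes the algebra on allele frequencies. The larger gain is for the approximation, which now takes a few lines and has one hypothesis fewer.

## Results and Discussion

**Between and within-population matrices.** Let $\mathbf X=(x_{i\ell})$ be an $n\times L$ matrix with entries 0 or 1. As in Ref. [9], a diploid individual contributes two haploid rows. The rows are divided into $K\ge2$ nonempty populations of sizes $n_k$, and $c_k=n_k/n$. At locus $\ell$, let $p_{k\ell}$ be the mean of $x_{i\ell}$ in population $k$, and let $P_\ell=\sum_k c_kp_{k\ell}$ be the overall mean. At each locus, define

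$$H_T=2P(1-P),\qquad H_S=2\sum_{k=1}^K c_kp_k(1-p_k),\qquad D_{ST}=H_T-H_S,\qquad F_{ST}=\frac{D_{ST}}{H_T}.$$

The symbol $\mathbb E$ denotes the average over the $L$ loci. No sampling model is assumed, and the loci may be linked.

For an individual $i$ in population $k$, the centered, between-population and within-population matrices have entries

$$(\mathbf Z)_{i\ell}=x_{i\ell}-P_\ell,\qquad(\mathbf Z_{ST})_{i\ell}=p_{k\ell}-P_\ell,\qquad(\mathbf Z_S)_{i\ell}=x_{i\ell}-p_{k\ell}.$$

Thus $\mathbf Z=\mathbf Z_{ST}+\mathbf Z_S$. Since the $c_j$ sum to one, $p_{k\ell}-P_\ell$ is the entry written $\sum_{j\ne k}c_j(p_{k\ell}-p_{j\ell})$ in Ref. [9]. The scaled matrices $\mathbf Z^{\rm sc}$, $\mathbf Z^{\rm sc}_{ST}$ and $\mathbf Z^{\rm sc}_S$ are obtained by dividing column $\ell$ of each matrix by $\sqrt{P_\ell(1-P_\ell)}$. Statements involving scaled matrices or $F_{ST}$ assume $0<P_\ell<1$ for all $\ell$, so that these quantities are defined. Unscaled statements allow monomorphic loci.

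For an $n\times L$ matrix $\mathbf M$, let $\sigma_1^2(\mathbf M)\ge\sigma_2^2(\mathbf M)\ge\cdots$ be the eigenvalues of $\mathbf M^T\mathbf M/n$, continued by zeros beyond index $L$. The nonzero ones are also the nonzero eigenvalues of $\mathbf M\mathbf M^T/n$. For scaled matrices we write $\rho_k^2$ in place of $\sigma_k^2$.

**Exact spectral formulas.** The first two statements are the main theorem of Ref. [9] and its corollary. The proofs are given in Methods.

**Theorem 1.** *For any genotype matrix and any partition as above,*

$$\mathbb E[F_{ST}]=\sum_{k=1}^{K-1}\rho_k^2(\mathbf Z^{\rm sc}_{ST})/L,\qquad \mathbb E[D_{ST}]/2=\sum_{k=1}^{K-1}\sigma_k^2(\mathbf Z_{ST})/L.\tag{1}$$

**Corollary.** *In the same setting,*

$$\mathbb E[F_{ST}]=1-\sum_{j=1}^{n-K}\rho_j^2(\mathbf Z^{\rm sc}_S)/L,\qquad \mathbb E[D_{ST}]=\mathbb E[H_T]-2\sum_{j=1}^{n-K}\sigma_j^2(\mathbf Z_S)/L.\tag{2}$$

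**Approximation by PCA eigenvalues.** The next statement compares these formulas with ordinary PCA, which does not use the population labels.

**Theorem 2.** *For any genotype matrix and any partition as above, and for every $k\ge1$,*

$$0\le\sigma_k^2(\mathbf Z)-\sigma_k^2(\mathbf Z_{ST})\le\sigma_1^2(\mathbf Z_S),\qquad 0\le\rho_k^2(\mathbf Z^{\rm sc})-\rho_k^2(\mathbf Z^{\rm sc}_{ST})\le\rho_1^2(\mathbf Z^{\rm sc}_S).\tag{3}$$

*Consequently,*

$$0\le\sum_{k=1}^{K-1}\rho_k^2(\mathbf Z^{\rm sc})/L-\mathbb E[F_{ST}]\le(K-1)\,\rho_1^2(\mathbf Z^{\rm sc}_S)/L,\tag{4}$$

$$0\le\sum_{k=1}^{K-1}\sigma_k^2(\mathbf Z)/L-\mathbb E[D_{ST}]/2\le(K-1)\,\sigma_1^2(\mathbf Z_S)/L.\tag{5}$$

To recover the rate of Ref. [9], let $\gamma=L/n$ be fixed and assume its RMT hypothesis. In the normalization used in the Methods of that paper, this hypothesis says that, for some constant $C$,

$$\sigma_1^2(\mathbf Z_S)/L\le C\left(\frac1{\sqrt n}+\frac1{\sqrt L}\right)^2=\frac{C(1+\sqrt\gamma)^2}{L}.\tag{6}$$

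Then (3) gives

$$\left|\sigma_k^2(\mathbf Z)/L-\sigma_k^2(\mathbf Z_{ST})/L\right|\le C(1+\sqrt\gamma)^2/L,$$

and the error in (5) is $O(K/L)$. If (6) holds for $\rho_1^2(\mathbf Z_S^{\rm sc})$, the same conclusions follow for the scaled eigenvalues and for (4). These are the approximation results of Ref. [9]. Here, as there, (6) is an assumption.

**Role of the separation condition.** The condition $\sigma_{K-1}^2(\mathbf Z_{ST})>\sigma_1^2(\mathbf Z_S)$ of Ref. [9] is not needed for the error bounds. It says that the bound in (3) is smaller than each of the $K-1$ eigenvalues being approximated. It also produces a gap in the scree plot. Indeed $\sigma_K^2(\mathbf Z_{ST})=0$, as shown in Methods, so under this condition (3) gives

$$\sigma_K^2(\mathbf Z)\le\sigma_1^2(\mathbf Z_S)<\sigma_{K-1}^2(\mathbf Z_{ST})\le\sigma_{K-1}^2(\mathbf Z).$$

The same holds after scaling.

**Brief examples.** The upper bound can be attained. Take two populations of $10m$ haploids each, one locus with frequencies $0.9$ and $0.1$, and repeat its column $L$ times. Then $F_{ST}=0.64$ at every locus. The scaled total, between and within-population covariance matrices are $1$, $0.64$ and $0.36$ times the all-ones matrix, with leading eigenvalues $L$, $0.64L$ and $0.36L$. The separation condition holds, yet the error in (4) equals its upper bound, $0.36$, for all $m$ and $L$. Separation alone therefore does not make the error small.

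The bound can also be conservative. The three-population simulation of Ref. [9] has $\mathbb E[F_{ST}]=9.52\%$ and $\rho_1^2(\mathbf Z_S^{\rm sc})/L=0.47\%$. Inequality (4) places the variance on the first two axes between $9.52\%$ and $10.46\%$, and the reported value is $9.54\%$.

**Surrogate genotypes.** The proofs use binary entries only to identify variances with heterozygosities. Let $\mathbf X$ be any real matrix with nonconstant columns, and scale each column by its standard deviation, computed with divisor $n$. The scaled between-population variance of a column is then the $R^2$ of its regression on the population labels. Hence the scaled statements in (1)–(4) hold with $R^2$ in place of $F_{ST}$. This includes the formula for adjusted genotypes in Ref. [9].

**Conclusions.** The exact formulas for $F_{ST}$ and $D_{ST}$ and their approximation by PCA all follow from one covariance decomposition. The formulas and the bounds (3)–(5) are deterministic. Only the rate $O(K/L)$ needs a hypothesis on the residual matrix and a fixed ratio $L/n$.

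## Methods

**The covariance identity.** Define the positive semidefinite $L\times L$ matrices

$$\mathbf T=\mathbf Z^T\mathbf Z/n,\qquad\mathbf B=\mathbf Z_{ST}^T\mathbf Z_{ST}/n,\qquad\mathbf W=\mathbf Z_S^T\mathbf Z_S/n.$$

Every column of $\mathbf Z_{ST}$ is constant on each population and has sum zero. Every column of $\mathbf Z_S$ sums to zero on each population. These conditions define two orthogonal subspaces of $\mathbb R^n$, of dimensions $K-1$ and $n-K$. Therefore $\mathbf Z_{ST}^T\mathbf Z_S=0$, and

$$\mathbf T=\mathbf B+\mathbf W,\qquad\operatorname{rank}\mathbf B\le K-1,\qquad\operatorname{rank}\mathbf W\le n-K.\tag{7}$$

Rescaling a column keeps it in its subspace, so (7) also holds for the scaled matrices.

**Proof of Theorem 1 and the Corollary.** A list of zeros and ones with mean $p$ has variance $p(1-p)$. Applied to the whole sample and to each population, this gives $T_{\ell\ell}=H_T/2$ and $W_{\ell\ell}=H_S/2$ at locus $\ell$. By (7), $B_{\ell\ell}=D_{ST}/2$. Scaling divides these three entries by $H_T/2$, so they become $1$, $1-F_{ST}$ and $F_{ST}$.

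The sum of the diagonal entries is the sum of the eigenvalues. By (7), only the first $K-1$ eigenvalues of $\mathbf B$ and the first $n-K$ eigenvalues of $\mathbf W$ can be nonzero. Dividing by $L$, the trace of $\mathbf B$ gives (1) and the trace of $\mathbf W$ gives (2). ∎

**Proof of Theorem 2.** Write $\lambda_k$ for the $k$th largest eigenvalue, and put $w=\lambda_1(\mathbf W)$. By (7), every unit vector $v$ satisfies

$$v^T\mathbf Bv\le v^T\mathbf Tv\le v^T\mathbf Bv+w.$$

Such inequalities pass to eigenvalues. Suppose that $\mathbf M$ and $\mathbf N$ are symmetric, that $v^T\mathbf Mv\le v^T\mathbf Nv+t$ for all unit $v$, and that $k\le L$. Choose ordered orthonormal eigenbases for both matrices. The span of the first $k$ eigenvectors of $\mathbf M$ has dimension $k$, so it contains a unit vector $v$ orthogonal to the first $k-1$ eigenvectors of $\mathbf N$. For this vector,

$$\lambda_k(\mathbf M)\le v^T\mathbf Mv\le v^T\mathbf Nv+t\le\lambda_k(\mathbf N)+t.$$

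Taking $(\mathbf M,\mathbf N,t)=(\mathbf B,\mathbf T,0)$ and then $(\mathbf T,\mathbf B,w)$ proves (3), with or without scaling. For $k>L$, the differences in (3) are zero by convention. Summing (3) over $k\le K-1$, dividing by $L$ and using (1) gives (4) and (5). ∎

## References

[1] Wright S. The interpretation of population structure by $F$-statistics with special regard to systems of mating. Evolution. 1965;19:395-420.

[2] Nei M. Analysis of gene diversity in subdivided populations. Proc Natl Acad Sci USA. 1973;70:3321-3323.

[3] Wahlund S. Zusammensetzung von Populationen und Korrelationserscheinungen vom Standpunkt der Vererbungslehre aus betrachtet. Hereditas. 1928;11:65-106.

[4] Cockerham CC. Variance of gene frequencies. Evolution. 1969;23:72-84.

[5] Patterson N, Price AL, Reich D. Population structure and eigenanalysis. PLoS Genet. 2006;2:e190.

[6] Bryc K, Bryc W, Silverstein JW. Separation of the largest eigenvalues in eigenanalysis of genotype data from discrete subpopulations. Theor Popul Biol. 2013;89:34-43.

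[7] McVean G. A genealogical interpretation of principal components analysis. PLoS Genet. 2009;5:e1000686.

[8] Laloë D, Gautier M. On the genetic interpretation of between-group PCA on SNP data. HAL preprint hal-00661214; 2012.

[9] François O, Gain C. A spectral theory for Wright's inbreeding coefficients and related quantities. PLoS Genet. 2021;17:e1009665.

[10] Mardia KV, Kent JT, Bibby JM. Multivariate analysis. Academic Press; 1979.

[11] Weyl H. Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. Math Ann. 1912;71:441-479.

[12] Horn RA, Johnson CR. Matrix analysis. 2nd ed. Cambridge University Press; 2013. Section 4.3.

[13] Ding C, He X. $K$-means clustering via principal component analysis. In: Proceedings of the 21st International Conference on Machine Learning; 2004.
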